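# Computational Limits on Shell Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A shell bound can certify a small true error where the Occam's Razor bound cannot, but it needs the training error of every hypothesis. We ask whether a fast calculation can keep any of this gain while remaining valid for all distributions and all learners.

If learning with errors (LWE) is hard, then in general it cannot, to first order. We give a simple hypothesis set $H$ and a problem in which every hypothesis except the target has true error $1/2$. On this problem, no valid polynomial time bound can lower the Occam complexity term from $\ln|H|$ to $(1-\epsilon)\ln|H|$. The shell bound lowers it to $O(\ln m)$ once the number of examples $m$ exceeds a constant multiple of $\ln|H|$. For bounds that only evaluate hypotheses, we prove without any hardness assumption that $T$ evaluations can leave a complexity term of $(1-o(1))\ln(|H|/T)$ as $|H|/T\to\infty$. Sampling attains this on problems of the kind just described.

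## 1 Introduction

The Occam's Razor bound [4] charges a learned hypothesis $\ln|H|$ for having been chosen from a set $H$. The shell bounds of Langford and McAllester [12] and Langford [10] can remove nearly all of this charge when most hypotheses are visibly bad. They do so by enumerating $H$, which takes time exponential in the description length of a hypothesis. A footnote in [10] points out this cost, and removing it would be a major improvement.

Showing that the histogram of training errors is hard to compute would not settle the matter. Some other calculation might use the features, the structure of $H$, or unlabeled data to obtain part of the same gain. We rule out all such calculations at once, for an explicit $H$ and under the LWE assumption. Any polynomial time bound that is valid for all distributions and learners must pay $(1-o(1))\ln|H|$, even when it is handed the target of a problem in which every other hypothesis is useless. This holds at every fixed noise rate below $1/2$. The leading constant is optimal, since the Occam's Razor bound attains it.

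The closest earlier work is by Moitra, Mossel, and Sandon [14]. Under cryptographic assumptions, they construct a model that fits its training set, has true error about $1/2$, and cannot be efficiently distinguished from an accurate model. That much overfitting requires $\ln|H|$ to be about $m\ln2$ or more, where the Occam's Razor bound is uninformative. Our result covers the range where that bound is informative, and shows that essentially all the overfitting it permits can be hidden. Gastpar, Nachum, Shafer, and Weinberger [6] prove statistical obstructions to tight bounds in overparameterized problems. Our problem has no statistical obstruction, because the shell bound succeeds on it. Cryptography has also been used to hide backdoors in classifiers [8] and to limit adaptive data analysis [15].

The paper has three parts:

1. We calculate what shell bounds gain from a given number of evaluations.
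2. We prove lower bounds, first for bounds that only evaluate hypotheses and then for arbitrary efficient bounds.
3. We discuss an example, asymptotics, and the scope of the results.

## 2 The Shell Bound and Its Cost

A training set $S$ consists of $m$ independent examples from a distribution $D$ on $X\times\{0,1\}$. A hypothesis $h_v\in H$ has true error $e(h_v)$ and training error $\hat e(h_v)$. We write $N=|H|$ and fix $\delta\in(0,1)$ and $\eta\in[0,1/2)$ throughout.

A *bound* is a possibly randomized procedure $\bar e(S,U,v)$, where $U$ is an independent sample of $M\ge0$ unlabeled points. It is *valid* if, for every $D$ and every randomized learner $A$,

$$\Pr\left(e(h_{A(S)})>\bar e(S,U,A(S))\right)\le\delta .$$

The learner may depend on $D$. Any guarantee that holds with probability $1-\delta$ simultaneously for all $h\in H$ is valid in this sense. A bound *makes $T$ evaluations* if it sees only $v$ and the training mistakes of $h_v$ and of $T$ further hypotheses, which it may choose adaptively.

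Let $\mathrm{kl}$ denote the relative entropy between two coins. We call $m\,\mathrm{kl}(\hat e\|\bar e)$ the *complexity term* of a bound. For the Occam's Razor bound it equals $\ln N+\ln\frac1\delta$. The hypothesis being certified will have true error $\eta$, so we define

$$\mathrm{Oc}(\Lambda)=\max\left\{p\in[\eta,1/2]:\ m\,\mathrm{kl}(\eta\|p)\le\Lambda\right\}.$$

This is the Occam's Razor bound at training error $\eta$ with complexity term $\Lambda$, capped at $1/2$. When $\eta=0$, the training error equals $\eta$. Otherwise it differs from $\eta$ by order $m^{-1/2}$, which is negligible beside $\mathrm{Oc}(\Lambda)-\eta$ as $m,\Lambda\to\infty$.

### 2.1 Evaluating every hypothesis

Let $B(K,p)=\binom mKp^K(1-p)^{m-K}$, and let $c(i)$ count the hypotheses with $i$ training mistakes. Let $L_i$ be the smallest bias for which $m$ coin flips give at least $i$ heads with probability at least $\delta/4m$. Theorem 2.2 of [10] says that, with probability at least $1-\delta$, every hypothesis with $K$ mistakes has true error at most

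$$\inf\left\{p\ge \frac Km:\ \sum_{i=0}^m c(i)\,B\big(K,\max\{p,L_i\}\big)\le\frac{\delta}{4m}\right\},\tag{1}$$

simultaneously for all $K$. An empty infimum is $1$. (The definition printed in [10] counts more than $i$ heads. We use the usual confidence limit, and the estimates below apply to either.)

Call a problem a *needle problem* if one hypothesis, the target, has true error $\eta$ and all others have true error $1/2$.

**Lemma 2.1** *(Shell bound on a needle) Let $\ln N\le\alpha m$ for a fixed $\alpha<(1/2-\eta)^2$. If $\eta=0$, then $\alpha<3/8$ suffices. On every needle problem, with probability $1-o(1)$ as $m\to\infty$, the bound (1) for the target has complexity term at most $\ln(8m/\delta)$.*

Thus the shell bound certifies the target almost as well as a test set of size $m$ would.

**Proof** Let $k=K/m$ be the training error of the target. Its contribution to the sum in (1) is at most $e^{-m\,\mathrm{kl}(k\|p)}$.

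Hoeffding's inequality gives $L_i\ge i/m-\gamma$, where $\gamma=\sqrt{\ln(4m/\delta)/2m}$. Put $\theta=1-2\eta$. For every $p'\ge L_i$,

$$B(K,p')\le e^{-2m(p'-k)^2}\le e^{-m\theta(p'-k)+m\theta^2/8}\le e^{m\theta(k+\gamma)+m\theta^2/8}\,e^{-\theta i}.$$

For a hypothesis of true error $1/2$, the expectation of $e^{-\theta i}$ is at most $e^{-m\theta/2+m\theta^2/8}$. Also $k\to\eta$ in probability. By Markov's inequality, with probability $1-o(1)$ the other hypotheses contribute at most

$$\exp\left(m\left[\alpha-(1/2-\eta)^2+o(1)\right]\right),$$

uniformly in $p$. If $\eta=0$, using $B(0,p')\le e^{-mp'}$ replaces $(1/2-\eta)^2$ by $3/8$. The whole sum is therefore at most

$$e^{-m\,\mathrm{kl}(k\|p)}+e^{-\Omega(m)}.\tag{2}$$

For large $m$, this is below $\delta/4m$ when $m\,\mathrm{kl}(k\|p)=\ln(8m/\delta)$. $\square$

### 2.2 Evaluating some hypotheses

The counts can be estimated by sampling, an idea found in Langford's thesis [11]. We record the resulting rate for comparison with the lower bounds.

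**Lemma 2.2** *(Sampled shell bound) For $1\le T\le N$ there is a valid bound making $T$ evaluations with the following property. Under the conditions of Lemma 2.1, its complexity term for the target is at most $\ln(N/T)+3\ln m$ with probability $1-o(1)$.*

**Proof** Draw $T$ hypotheses independently and uniformly, and let $\hat c(i)$ count the draws with $i$ mistakes. Given $S$, this count is binomial with mean $\mu_i=Tc(i)/N$, so $Ee^{-\hat c(i)}\le e^{-\mu_i/2}$. Put $\beta=\ln(2(m+1)/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,

$$c(i)\le\bar c(i)\equiv\frac{2N}{T}\big(\hat c(i)+\beta\big)\quad\text{for all }i.$$

Hence (1), with $\bar c$ in place of $c$ and $\delta/2$ in place of $\delta$, is valid.

Choose $p\ge k$ with $m\,\mathrm{kl}(k\|p)=\ln(N/T)+3\ln m$. When (2) holds, the expectation of the new sum given $S$ is at most

$$\left(2+\frac{2N}{T}\beta(m+1)\right)e^{-m\,\mathrm{kl}(k\|p)}+e^{-\Omega(m)}=o(1/m).$$

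Markov's inequality finishes the proof. $\square$

## 3 Lower Bounds

Both lower bounds compare two experiments. In the first, the bound is handed a hypothesis of true error $\eta$. In the second, it is handed an overfit hypothesis, and validity forces a large answer. If the bound cannot distinguish the experiments, it must give a large answer in the first as well.

### 3.1 Bounds that only evaluate hypotheses

We start with the hypothesis set used for the lower bound in [10]: $X=\{0,1\}^N$ and $h_a(x)=x_a$. With a uniform label, the hypotheses can be made to err independently at any prescribed rates.

**Theorem 3.1** *(Evaluation lower bound) Fix $\epsilon\in(0,1)$, and let $T\ge1$ and $N/T\to\infty$. Take any $m$ and any rates $e_1,\dots,e_N$. Choose $v$ uniformly and let the hypotheses err independently, $h_v$ at rate $\eta$ and every other $h_a$ at rate $e_a$. Every valid bound making $T$ evaluations satisfies*

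$$\Pr\left(\bar e(S,U,v)<\mathrm{Oc}\left((1-\epsilon)\ln\frac NT\right)\right)\le\delta+o(1).$$

Taking all $e_a=1/2$ shows that the rate in Lemma 2.2 is optimal to first order when $\ln(N/T)\gg\ln m$.

The proof needs a learner whose overfit output has exactly the training mistakes of a good hypothesis. We construct it for several blocks of features, since Section 3.2 needs that generality.

A *selection* $v\in[n]^{s_0}$ picks one of $n$ positions in each of $s_0$ blocks. For any array $g$ indexed by blocks and positions, write

$$g(v)=\sum_j g_{j,v_j}.$$

Fix $p\in(\eta,3/5]$ and choose a hidden selection $w$ uniformly. An *error pattern* $g$ is drawn by choosing an active block $J$ uniformly and setting all other blocks to zero. The bits $g_{J,a}$ are independent, with bias $\eta$ at $a=w_J$ and bias $p$ elsewhere. For a fixed selection $v$, a fresh pattern satisfies

$$\Pr(g(v)=1\mid w)=p-(p-\eta)F,\qquad F=\frac{|\{j:v_j=w_j\}|}{s_0}.\tag{3}$$

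Given patterns $g^1,\dots,g^m$ drawn independently with the same $w$, let $K_{j,a}=\sum_i g^i_{j,a}$. The *overfitting rule* chooses the $v_j$ independently, with

$$\Pr(v_j=a)\propto\omega^{K_{j,a}},\qquad \omega=\frac{\eta(1-p)}{p(1-\eta)},\qquad 0^0=1.$$

When $\eta=0$, it picks a uniformly random position with no mistakes in each block.

**Lemma 3.2** *(Overfitting) The output $v$ of the overfitting rule has these properties.*

1. *The tuple $(v,g^1,\dots,g^m)$ has the same law as $(w,g^1,\dots,g^m)$. In particular, $v$ is uniform, and the bits $g^i(v)$ are independent coins of bias $\eta$, independent of $v$.*
2. *If $n\ge2$ and $m\,\mathrm{kl}(\eta\|p)\le(1-\epsilon)s_0\ln n$, then*
$$EF\le\frac{12}{\epsilon^2\ln n}+n^{-\epsilon/2}.$$

The first part is the usual symmetry of posterior sampling. The second follows Wolfowitz's strong converse argument [18].

**Proof** Let $J_i$ be the active block of $g^i$. Define

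$$\lambda(0)=\ln\frac{1-\eta}{1-p},\qquad\lambda(1)=\ln\frac\eta p,\qquad W_{j,a}=\prod_{i:J_i=j}e^{\lambda(g^i_{j,a})}.$$

Let $Q$ be the law of $(J_i,g^i)_{i\le m}$ when every active bit has bias $p$. Given $w$, the actual law has density $\prod_jW_{j,w_j}$ with respect to $Q$. Within a block, $W_{j,a}$ is proportional to $\omega^{K_{j,a}}$. So $v$ is a draw from the posterior of $w$, which proves part 1.

For part 2, fix a block $j$. Its data are the indices $i$ with $J_i=j$ and their patterns. Given $w_j=a$, these data have density $W_{j,a}$ with respect to their law under $Q$. Let $\pi_a$ be the probability that the rule selects $a$ from these data, taken to be zero when $W_{j,a}=0$. Since $\sum_a\pi_a\le1$, for $\theta=n^{1-\epsilon/2}$ we have

$$\Pr(v_j=w_j,\ W_{j,w_j}\le\theta)=\frac1n\sum_aE_Q\left[\pi_aW_{j,a}\,I(W_{j,a}\le\theta)\right]\le n^{-\epsilon/2}.$$

It remains to bound $\Pr(W_{j,w_j}>\theta)$. Let $\xi$ be a coin of bias $\eta$. Then $E\lambda(\xi)=\mathrm{kl}(\eta\|p)$, $Ee^{-\lambda(\xi)}\le1$, and $\lambda(\xi)\le\ln(5/2)<1$. The inequality $t^2\le3(e^{-t}-1+t)$, valid for $t\le1$, gives

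$$E\lambda(\xi)^2\le3\,\mathrm{kl}(\eta\|p).$$

The variable $\ln W_{j,w_j}$ is a sum of $m$ independent copies of $I(J=j)\lambda(\xi)$. Its mean is at most $(1-\epsilon)\ln n$ and its variance is at most $3\ln n$. Chebyshev's inequality gives $\Pr(W_{j,w_j}>\theta)\le12/(\epsilon^2\ln n)$. Averaging over $j$ proves part 2. $\square$

**Proof** (of Theorem 3.1) Let $p=\mathrm{Oc}((1-\epsilon)\ln(N/T))$ and $n=\lceil(N/T)^{1-\epsilon/2}\rceil$. Then $m\,\mathrm{kl}(\eta\|p)\le(1-\epsilon/2)\ln n$.

Choose a uniform set $Z\subseteq[N]$ of size $n$ and a uniform $w\in Z$. Let the hypotheses err independently, at rate $\eta$ for $w$, at rate $p$ on the rest of $Z$, and at rates $e_a$ outside $Z$. The learner applies the overfitting rule to $Z$ as a single block. By part 2 of Lemma 3.2, its output has true error $p$ with probability $1-o(1)$. Validity gives $\Pr(\bar e<p)\le\delta+o(1)$. By part 1, the same inequality holds when the bound is handed $w$ instead.

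Couple this last experiment to the experiment of the theorem with target $w$, so that the mistakes agree outside $Z\setminus\{w\}$. Given $w$, that set is uniform and independent of the run in the theorem's experiment. The two runs agree unless this run evaluates a member of $Z\setminus\{w\}$. That happens with probability at most $T(n-1)/(N-1)=o(1)$. $\square$

### 3.2 Arbitrary efficient bounds

Theorem 3.1 uses as many features as hypotheses, and the bound cannot read them all. We now give the bound its whole input and an explicit hypothesis set.

Let $q=2^\kappa$ and $X=\mathbb Z_q^{s\times n}$. For $t\in\mathbb Z_q$, let $\mathrm{top}(t)$ be its most significant bit. Define

$$h_v(x)=\mathrm{top}(x(v)),\qquad v\in[n]^s.$$

A hypothesis picks one feature from each block, adds them modulo $q$, and rounds. These are rounded linear functions of the kind studied in [2], and $\ln|H|=s\ln n$.

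We will use a standard fact about such sums. *If the entries of an array $C$ are independent and uniform in a finite abelian group, then the sums $C(v)$ for any two or three distinct selections are independent and uniform.* Indeed, in a block where the selections do not all agree, one of them uses an entry that the others do not use. Its sum is uniform and independent of the others. Remove it and repeat.

In the *honest experiment*, the target $v$ is uniform, each $x$ is uniform, and each label is $h_v(x)$ flipped with probability $\eta$. The bound receives $(S,U,v)$. By the fact above, this is a needle problem, so Lemma 2.1 applies to it.

Next we state the hardness assumption. Let $\chi$ give each integer $t\in[-\ell,\ell]$ probability proportional to $e^{-t^2/4\ell}$. Let $C\in\mathbb Z_q^{\ell\times d}$ and $b\in\mathbb Z_q^\ell$ be uniform, and let $\nu\sim\chi^d$. Write $\mathrm{Adv}(\ell,q,d,T)$ for the largest advantage of a randomized circuit of size $T$ in distinguishing $(C,C^\top b+\nu)$ from a uniform pair. The modulus is always a power of two.

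- *Polynomial LWE assumption.* For every constant $a$ and all large $\ell$, $\mathrm{Adv}\le\ell^{-a}$ whenever $q,d,T\le\ell^a$.
- *Exponential LWE assumption.* For every constant $a$ there is $c>0$ such that, for all large $\ell$, $\mathrm{Adv}\le2^{-c\ell}$ whenever $q,d\le\ell^a$ and $T\le2^{c\ell}$.

The first is the standard assumption, supported by reductions from worst case lattice problems [16, 17]. We measure running time by circuit size. We treat draws from explicitly given finite distributions as exact. Implementing them with polynomially many fair bits changes all probabilities below by at most $2^{-s}$.

**Theorem 3.3** *(Efficient lower bound) Let $s\to\infty$ and $n\to\infty$, with $m\ge s$, $q\ge ms^2$, and $n,m,M,q\le s^{O(1)}$. Suppose that one of the following holds.*

*(a) The polynomial LWE assumption holds, $\bar e$ has size $s^{O(1)}$, and $\bar e$ is valid at least for distributions and learners implemented by polynomial size circuits.*

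*(b) The exponential LWE assumption holds, $\bar e$ has size $\exp(o(\ln|H|/\ln s))$, and $\bar e$ is valid.*

*Then for every fixed $\epsilon\in(0,1)$, in the honest experiment,*

$$\Pr\Big(\bar e(S,U,v)<\mathrm{Oc}\big((1-\epsilon)\ln|H|\big)\Big)\le\delta+o(1).$$

The bound may have $\eta$ built in, and it sees $v$, so it knows the honest distribution completely. What it cannot do is confirm that the data came from that distribution.

The plan is to encrypt an error pattern $g$ in each feature vector. Every selection satisfying one secret linear constraint will then err essentially when $g(v)=1$. This uses the lossy form of LWE [1, 7] and the mechanism of trapdoor hash functions [5]. The learner overfits on almost all blocks and uses the few remaining blocks to satisfy the constraint. Because it uses so few, it loses only $o(\ln|H|)$ of its capacity to overfit.

The next lemma shows how to satisfy the constraint without revealing it. Let $r$ be the least integer with $n^r\ge q^{\ell+4}$. A *steering device* on $s_1$ blocks consists of a random array $C'$ with entries in $\mathbb Z_q^\ell$, some secret information, and a rule mapping each $t\in\mathbb Z_q^\ell$ to a selection $u$.

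**Lemma 3.4** *(Steering) For $n\ge2$ there are a slow device with $s_1=r$ and a fast device with $s_1=\ell\kappa r$. For either device, if $t$ is uniform and independent of the device, then $(C',u,t)$ is within total variation distance $\ell/q$ of*

$$(\tilde C,\tilde u,\tilde C(\tilde u)),$$

*where $\tilde C$ and $\tilde u$ are independent and uniform.*

*The fast device runs in polynomial time. If $q>8r\ell$, it also recovers any $b\in\mathbb Z_q^\ell$ in polynomial time from the array $x_{j,a}=\langle C'_{j,a},b\rangle+\nu_{j,a}$, provided all $|\nu_{j,a}|\le\ell$.*

The slow device is an instance of the leftover hash lemma. The fast device combines the powers-of-two gadget of [13] with two secret strings per bit, as in [9].

**Proof** *Slow device.* Take $C'$ uniform, and let $u$ be a uniform solution of $C'(u)=t$, or an arbitrary selection if there is none. The density of $(\tilde C,\tilde C(\tilde u))$ with respect to a uniform pair is

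$$\frac{q^\ell}{n^r}\sum_uI(C'(u)=t).$$

By pairwise independence, this has mean $1$ and variance at most $q^\ell/n^r\le q^{-4}$. So the two pairs are within distance $q^{-2}$. Appending a uniform solution to each does not increase the distance, and it produces the two triples in the statement.

*Fast device.* Use one group of $r$ blocks for each vector $G\in\mathbb Z_q^\ell$ whose only nonzero coordinate is one of $1,2,\dots,2^{\kappa-1}$. The groups are generated independently.

In group $G$, choose secret selections $u_G^0,u_G^1\in[n]^r$ uniformly subject to differing in the first block. Choose the group's array $C_G$ uniformly subject to

$$C_G(u_G^1)-C_G(u_G^0)=G.\tag{4}$$

This can be done by solving for a single entry. Given $t$, use binary expansions to write

$$t-\sum_GC_G(u_G^0)=\sum_G\sigma_GG,\qquad\sigma_G\in\{0,1\},$$

and output $u=(u_G^{\sigma_G})_G$. Then $C'(u)=t$. Since $t$ is uniform, the bits $\sigma_G$ are independent of the arrays and the secrets. Condition on these bits.

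In each group, the revealed selection $u_G^{\sigma_G}$ is uniform. Given it, the other selection is uniform on a set $Y$ of size at least $n^r/2$ that excludes the revealed one. The conditional density of $C_G$ with respect to a uniform array is

$$\frac{q^\ell}{|Y|}\sum_{u'\in Y}I\left(C_G(u')-C_G(u_G^{\sigma_G})=(-1)^{\sigma_G}G\right).$$

The sums are three-wise independent, so these indicators are pairwise independent. The density has mean $1$ and variance at most $2q^{-4}$. Thus $(C_G,u_G^{\sigma_G})$ is within $q^{-2}$ of uniform. Summing over groups gives distance at most $\ell\kappa/q^2\le\ell/q$.

*Recovery.* Suppose $G$ has the value $2^k$ in coordinate $i$. By (4), the difference $x(u_G^1)-x(u_G^0)$ equals $2^kb_i$ plus an error of size at most $2r\ell<q/4$. Taking $k=\kappa-1$ reveals the lowest bit of $b_i$. Once the lowest $j$ bits are known, take $k=\kappa-1-j$ and subtract their contribution. What remains is $q/2$ times the next bit, plus an error smaller than $q/4$. This recovers every bit. $\square$

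We can now disguise the overfitting rule as the honest experiment.

**Lemma 3.5** *(Disguise) Let $\eta<p\le3/5$, $n\ge2$, $\ell\le s$, and $q>8s\ell$. Take either steering device, and suppose $s_0=s-s_1\ge1$. There is a random key $\tau$, determining a distribution $D_\tau$ and a learner $A_\tau$, such that the following hold when $S,U$ come from $D_\tau$ and $v=A_\tau(S)$.*

1. *Except with probability $\ell/q+2^{-\ell}$,*
$$e(h_v)\ge p-(p-\eta)F-2s\ell/q,$$
*where $F$ has the law described in Section 3.1.*
2. *A circuit of size $T$ distinguishes $(S,U,v)$ from the honest experiment with advantage at most*
$$\frac\ell q+2^{-\ell}+\frac{2ms\ell}{q}+(m+M)\,\mathrm{Adv}(\ell,q,sn,T+T_0),$$
*where $T_0$ is polynomial in $m,M,s,n,\kappa$.*
3. *With the fast device, $D_\tau$ and $A_\tau$ have circuits of size polynomial in $m,s,n,\kappa$.*

**Proof** The key has four independent parts:

- a uniform hidden selection $w\in[n]^{s_0}$;
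- a uniform array $C^0$ on the first $s_0$ blocks, with entries in $\mathbb Z_q^\ell$;
- a steering device with array $C'$ on the last $s_1$ blocks;
- a uniform vector $z\in\mathbb Z_q^\ell$.

Put $C=(C^0,C')$. To draw an example from $D_\tau$, draw an error pattern $g$ using $w$, and extend it by zeros to the last $s_1$ blocks. Draw a uniform $b\in\mathbb Z_q^\ell$ and independent noise $\nu_{j,a}\sim\chi$. Output

$$x_{j,a}=\langle C_{j,a},b\rangle+\nu_{j,a}+\frac q2g_{j,a},\qquad y=\mathrm{top}(\langle z,b\rangle).$$

To generate $v$, apply the overfitting rule to the $m$ training patterns, obtaining $v^0\in[n]^{s_0}$. Steer to $t=z-C^0(v^0)$, obtaining $u$, and put $v=(v^0,u)$.

With the fast device, a learner holding $\tau$ can carry this out from $S$. It recovers each $b$ from the last $s_1$ blocks, subtracts $\langle C_{j,a},b\rangle$, and rounds to recover $g$. This proves part 3. With the slow device, define $A_\tau$ to sample from the conditional law of $v$ given $\tau$ and $S$. This gives the same joint law of $(\tau,S,U,v)$, since $U$ is independent of $(S,v)$ given $\tau$.

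The vector $z$ plays no part in generating the features or $v^0$. Consequently $t$ is uniform and independent of the device and of

$$R=\left(C^0,\ w,\ v^0,\ (g^i,b^i,\nu^i)_{i\le m+M}\right).$$

So Lemma 3.4 applies, and $(C',u,t)$ is independent of $R$.

*Part 1.* Except with probability $\ell/q+2^{-\ell}$, we have $C(v)=z$ and $z$ has an odd coordinate. On this event, a fresh example satisfies

$$h_v(x)=\mathrm{top}\big(\langle z,b\rangle+\nu(v)\big)\oplus g(v).$$

Here $\langle z,b\rangle$ is uniform and independent of $\nu(v)$, and $|\nu(v)|\le s\ell$. Adding $\nu(v)$ therefore changes the top bit with probability at most $2s\ell/q$. Hence

$$\Pr\big(h_v(x)\oplus y\ne g(v)\big)\le2s\ell/q.\tag{5}$$

Together with (3), this proves part 1.

*Part 2.* We change the experiment in three steps.

First, replace $(C',u,t)$ by $(\tilde C,\tilde u,\tilde C(\tilde u))$, keeping the relation $z=t+C^0(v^0)$. The triple $(S,U,v)$ is a function of $R$ and $(C',u,t)$, so this costs at most $\ell/q$ in total variation. Now $z=C(v)$, and $C$ is uniform and independent of $v$ and all the patterns. By Lemma 3.2, $v$ is uniform, and the bits $\xi_i=g^i(v)$ for $i\le m$ are independent coins of bias $\eta$, independent of $v$.

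Second, replace each training label by $h_v(x^i)\oplus\xi_i$. The vector $z$ is still uniform, and the pairs $(b^i,\nu^i)$ are independent of $(z,v)$. The calculation giving (5) therefore applies to each training example. This step costs at most $2^{-\ell}+2ms\ell/q$.

Third, replace the masks $C^\top b^i+\nu^i$ by independent uniform vectors, one at a time, for $i=1,\dots,m+M$. Here $C$ is viewed as an $\ell\times sn$ matrix. A circuit distinguishing two consecutive experiments yields an LWE distinguisher, as follows. Given $C$ and a challenge vector, use the challenge as mask $i$. Make the earlier masks uniform, and generate the later masks from $C$. Independently generate $w$, the patterns, $v^0$, and a uniform $u$. Then form the features and the labels $h_v(x^i)\oplus\xi_i$. No steering is needed, so the added size $T_0$ is polynomial for either device.

After these steps, the features are independent and uniform, and they are independent of $(v,\xi_1,\dots,\xi_m)$. This is the honest experiment. Adding the three costs proves part 2. $\square$

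It remains to choose the parameters.

**Proof** (of Theorem 3.3) Let $T$ be the size of the bound.

In case (a), use the fast device and $\ell=\lceil s^{1/3}\rceil$. Then $s_1=O(s^{2/3}\ln^2s)$.

In case (b), use the slow device. Let $\ell$ be the geometric mean of $\ln T+s^{1/3}$ and $\ln|H|/\ln s$, rounded up. The first of these is $o(\ell)$, and $\ell=o(\ln|H|/\ln s)$. Then $s_1=O(1+\ell\ln s/\ln n)=o(s)$.

In both cases $s^{1/3}\le\ell=o(s)$ and $s_0=(1-o(1))s$. Since $q\ge ms^2$, we also have $s\ell/q=o(1/m)$. Under the corresponding LWE assumption, the advantage in Lemma 3.5 is $o(1)$ for circuits of size $O(T)$.

Let $p_0=\mathrm{Oc}((1-\epsilon)\ln|H|)$ and $\Delta=p_0-\eta$. We use the identity

$$\mathrm{kl}(\eta\|\eta+\Delta)=\int_0^\Delta\frac{t\,dt}{(\eta+t)(1-\eta-t)}.\tag{6}$$

The integrand is at most $2$. So either $p_0=1/2$ or $\Delta\ge(1-\epsilon)\ln|H|/2m$. In either case $\Delta\ge1/m$ for large $s$.

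Fix $\zeta\in(0,1/5]$ so small that $(1-\epsilon)(1+\zeta)^2/(1-\zeta)<1-\epsilon/2$. Put $p=\eta+(1+\zeta)\Delta$, which is at most $3/5$. For $0\le t\le\Delta$ we have

$$\eta+(1+\zeta)t\ge\eta+t,\qquad 1-\eta-(1+\zeta)t\ge(1-\zeta)(1-\eta-t).$$

Rescaling the variable in (6) therefore gives, for large $s$,

$$m\,\mathrm{kl}(\eta\|p)\le\frac{(1+\zeta)^2}{1-\zeta}\,m\,\mathrm{kl}(\eta\|p_0)\le(1-\epsilon/2)\,s_0\ln n.$$

Apply Lemma 3.5 with this $p$. Lemma 3.2 shows that $EF\to0$. Hence, with probability $1-o(1)$,

$$e(h_v)\ge p_0+\zeta\Delta-(1+\zeta)\Delta F-o(1/m)\ge p_0.$$

For each key, the bound is valid for $D_\tau$ and $A_\tau$. In case (a), this follows from part 3 of Lemma 3.5. Averaging over keys gives $\Pr(\bar e<p_0)\le\delta+o(1)$ in the disguised experiment. The event $\bar e<p_0$ is decided by a circuit of size $O(T)$, so its probability in the honest experiment differs by $o(1)$. $\square$

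## 4 Discussion

One proposal in [10] is to apply a shell bound to the data used for selecting a model and to dispense with a test set. For a short list of candidates this is cheap. Theorem 3.3 shows that, under LWE, the gain over Occam's Razor has no efficient general extension to exponentially large sets of candidates. This remains so when the party supplying the model is itself limited to polynomial size circuits.

### 4.1 An Example

The example in [10] has no training error and $\ln|H|/m\approx0.3$. For the same ratio here, take $\eta=0$, $n=s$, and $m=\lceil\frac{10}{3}s\ln s\rceil$, and let $q$ be the least power of two that is at least $ms^2$. In the honest experiment, as $s$ grows:

1. The target has true error $0$.
2. The shell bound is at most $\ln(8m/\delta)/m$ with probability $1-o(1)$.
3. The Occam's Razor bound tends to $1-e^{-0.3}=0.2591\ldots$
4. Under polynomial LWE, every valid polynomial time bound is at least $0.259$ with probability at least $1-\delta-o(1)$.

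### 4.2 Asymptotics

Theorem 3.3 covers two natural limits.

1. Let $\ln|H|/m$ tend to a positive constant in the range of Lemma 2.1. Under exponential LWE, time $\exp(o(m/\ln m))$ gives no first order improvement over Occam's Razor. By Lemma 2.2, time $e^{cm}$ does give one, for every fixed $c>0$. The logarithm of the time required is thus determined up to a factor of order $\ln m$. We do not know how to close this gap for arbitrary bounds.

2. Let $m/\ln|H|\to\infty$, with $m$ polynomial in $s$ and $q$ growing as the theorem requires. Under polynomial LWE, every valid polynomial time bound exceeds the target's true error by at least $(1-\epsilon)\ln|H|/m$ when $\eta=0$, and by at least $(1-\epsilon)\sqrt{2\eta(1-\eta)\ln|H|/m}$ when $\eta>0$. These statements hold for each fixed $\epsilon>0$ with probability at least $1-\delta-o(1)$. The shell bound has $O(\ln m)$ in place of $\ln|H|$.

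### 4.3 Connection with Other Bounds

Theorem 3.3 places no restriction on how a bound is derived. It applies to efficient relaxations of local Rademacher complexity [3], to data dependent priors, and to methods using unlabeled data, whenever they give a valid bound on the supplied hypothesis. It does not apply to a guarantee proved only for one specified learning algorithm.

Two restrictions cannot be removed. First, some complexity assumption is needed. If $\mathrm P=\mathrm{NP}$, approximate counting gives every $c(i)$ to within a factor of two in polynomial time, and the conclusion of Theorem 3.3 fails in the range of Lemma 2.1. Second, the target must be hard for the bound to find on its own. If an efficient algorithm recovers it from half of $S$, the other half serves as a test set. The theorem therefore concerns certifying a model whose training cannot be cheaply repeated.

## References

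[1] J. Alwen, S. Krenn, K. Pietrzak, and D. Wichs, "Learning with Rounding, Revisited", CRYPTO 2013.

[2] A. Banerjee, C. Peikert, and A. Rosen, "Pseudorandom Functions and Lattices", EUROCRYPT 2012.

[3] P. L. Bartlett, O. Bousquet, and S. Mendelson, "Local Rademacher Complexities", Annals of Statistics 33, 2005.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, "Occam's Razor", Information Processing Letters 24, 1987.

[5] N. Döttling, S. Garg, Y. Ishai, G. Malavolta, T. Mour, and R. Ostrovsky, "Trapdoor Hash Functions and Their Applications", CRYPTO 2019.

[6] M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger, "Fantastic Generalization Measures are Nowhere to be Found", arXiv:2309.13658, 2023.

[7] S. Goldwasser, Y. Kalai, C. Peikert, and V. Vaikuntanathan, "Robustness of the Learning with Errors Assumption", ICS 2010.

[8] S. Goldwasser, M. P. Kim, V. Vaikuntanathan, and O. Zamir, "Planting Undetectable Backdoors in Machine Learning Models", arXiv:2204.06974, 2022.

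[9] L. Lamport, "Constructing Digital Signatures from a One Way Function", SRI technical report, 1979.

[10] J. Langford, "Improved Shell Bounds", manuscript.

[11] J. Langford, "Quantitatively Tight Sample Complexity Bounds", thesis, Carnegie Mellon University, 2002.

[12] J. Langford and D. McAllester, "Computable Shell Decomposition Bounds", COLT 2000.

[13] D. Micciancio and C. Peikert, "Trapdoors for Lattices: Simpler, Tighter, Faster, Smaller", EUROCRYPT 2012.

[14] A. Moitra, E. Mossel, and C. Sandon, "Spoofing Generalization: When Can't You Trust Proprietary Models?", arXiv:2106.08393, 2021.

[15] K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, "The Limits of Post-Selection Generalization", arXiv:1806.06100, 2018.

[16] C. Peikert, O. Regev, and N. Stephens-Davidowitz, "Pseudorandomness of Ring-LWE for Any Ring and Modulus", STOC 2017.

[17] O. Regev, "On Lattices, Learning with Errors, Random Linear Codes, and Cryptography", Journal of the ACM 56, 2009.

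[18] J. Wolfowitz, "The Coding of Messages Subject to Chance Errors", Illinois Journal of Mathematics 1, 1957.
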